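# A Short Proof of the Approximation Theorem for Maximum Induced Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

When user engagement is modeled by a determinantal point process (DPP), one way to make recommendations is to choose the $k$ items that attract the most engagements in expectation. Gillenwater, Kulesza, Mariet, and Vassilvitskii named this problem Maximum Induced Cardinality (MIC). Their main theorem says that the objective lies within an explicit, data-dependent factor $c$ of a monotone submodular surrogate, so that greedily optimizing the surrogate gives a $c(1-1/e)$-approximation. In this paper we derive the entire result from one scalar identity and one estimate on the rows of a matrix. The key observation is that the surrogate is nearly modular for every kernel: an item always retains at least $19/27$ of its singleton value. The proof therefore needs no matrix series, no monotonicity theorem for the objective, and no results from submodular optimization. It also raises the factor $1-1/e\approx 0.632$ to $19/27\approx 0.704$.

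## 1 Introduction

Similar recommendations compete for attention. A reader who is offered five reports of the same event may open just one, while five unrelated stories might each earn a click. DPPs are a tractable model of this competition [Kulesza and Taskar, 2012], and Gillenwater et al. [2018] used them to score a recommendation set by its induced cardinality (IC), the expected number of engagements it receives.

The IC objective is not submodular, and maximizing it is NP-hard. Gillenwater et al. obtained an approximation guarantee by expanding it as a Neumann series and keeping the leading terms. They showed that this surrogate is submodular by citing Friedland and Gaubert [2013], proved it monotone by treating the objective and the tail of the series separately, bounded the tail, and applied the greedy theorem of Nemhauser et al. [1978]. We know of no other proof of their result. Later work on spectral set functions, such as Bilmes et al. [2026], uses weak submodularity to analyze greedy optimization of the objective itself, which yields a different kind of guarantee.

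Here we show that most of these steps can be replaced by a single estimate: the surrogate has *curvature* at most $8/27$, whatever the kernel. Curvature, the largest fraction of its singleton value that an item can lose when it joins a set, was introduced by Conforti and Cornuéjols [1984]. It is well known that curvature $\kappa$ gives an easy greedy guarantee of $1-\kappa$ (see Sviridenko et al. [2017]), and we include the short argument. Our contribution is the absolute bound on $\kappa$, which is small enough for this easy guarantee to exceed $1-1/e$.

The rest of this section fixes notation, states the main theorem, and compares the two proofs. Section 2 recalls the structural properties of IC, and Section 3 contains the complete proof of the main theorem. The supplement gives short proofs of the other three theorems of Gillenwater et al., none of which the main proof uses. Theorems 1–4 and Corollary 4.1 are numbered as in their paper.

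### 1.1 Background

Let $L$ be a real symmetric positive semi-definite (PSD) matrix indexed by $[n]=\{1,\dots,n\}$, and let $L_S$ be its principal submatrix on $S$. We order eigenvalues as $\lambda_1\le\lambda_2\le\cdots$, write $A\preceq A'$ when $A'-A$ is PSD, and read $A_S^\ell$ as $(A_S)^\ell$.

The *gain* of an item $i\notin S$ under a set function $g$ is $g(S\cup\{i\})-g(S)$. The function is *monotone* if all gains are non-negative, and *submodular* if gains never increase as $S$ grows. The algorithm GREEDY starts from the empty set and, $k$ times, adds an item of largest gain, breaking ties arbitrarily.

Beyond the spectral theorem, the main proof quotes one textbook result, and uses it once.

**Cauchy interlacing** [Horn and Johnson, 2013, Section 4.3]. If $A$ is a real symmetric $n\times n$ matrix and $|S|=k$, then $\lambda_j(A_S)\le\lambda_{n-k+j}(A)$ for $1\le j\le k$.

### 1.2 Maximum Induced Cardinality

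A user who is shown $S$ engages with the subset $E\subseteq S$ with probability $\det(L_E)/\det(L_S+I)$. Taking the logarithmic derivative of $\sum_{E\subseteq S}t^{|E|}\det(L_E)=\det(tL_S+I)$ at $t=1$ shows that the expected size of $E$ is the function $f$ below.

**Problem 1** (MIC)**.** Given $L$ and $1\le k\le n$, find a set $S^*$ attaining

$$\max_{S:|S|=k} f(S),\qquad f(S)=\operatorname{Tr}\big(I-(L_S+I)^{-1}\big). \tag{1}$$

### 1.3 The Approximation Theorem

Set $m=\lambda_n(L)+1$ and $B=(m-1)I-L$. The surrogate of Gillenwater et al. is

$$\hat f(S)=|S|-\frac{|S|}{m}-\frac{\operatorname{Tr}(B_S)}{m^2}-\frac{\operatorname{Tr}(B_S^2)}{m^3}. \tag{2}$$

For $|S|=k$, define the power sums

$$r_\ell(S)=\sum_{j=1}^{k}\left(\frac{\lambda_j(B_S)}{m}\right)^{\ell},\qquad r'_\ell=\sum_{j=n-k+1}^{n}\left(\frac{\lambda_j(B)}{m}\right)^{\ell},$$

and the constants

$$c(S)=1-\frac{m\,r_3(S)}{(m-1)k-r_1(S)-r_2(S)},\qquad c=1-\frac{m\,r'_3}{(m-1)k-r'_1-r'_2}. \tag{3}$$

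When discussing these quantities we assume $L\ne0$, since otherwise the ratios are $0/0$. The following statement collects Theorem 4 and Corollary 4.1 of Gillenwater et al. [2018] together with the algorithmic guarantee that they support.

**Main Theorem.** *For every PSD kernel $L\neq0$ and every $1\le k\le n$:*

- *(a) Every set $S$ of size $k$ satisfies $1\ge f(S)/\hat f(S)\ge c(S)\ge c$.*
- *(b) The surrogate $\hat f$ is monotone and submodular.*
- *(c) The output $\hat S$ of GREEDY on $\hat f$ satisfies $f(\hat S)\ge c\,(1-1/e)\,f(S^*)$.*

### 1.4 Original Proof vs New Proof

The table shows what each step rests on.

| Step | Gillenwater et al. [2018] | This paper |
|---|---|---|
| $f\le\hat f$ | Neumann series with PSD terms | Identity (6) |
| $f/\hat f\ge c(S)$ | Summing and bounding the infinite tail | Identity (6) |
| $c(S)\ge c$ | Interlacing | Interlacing |
| $\hat f$ is submodular | Friedland and Gaubert [2013] | Gain formula (9) |
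| $\hat f$ is monotone | Two more interlacing arguments, for $f$ and for the tail | Gain bound (8) |
| Greedy factor | Nemhauser et al. [1978] | Gain bound (8), summed over $k$ steps |

Some ingredients are shared. Identity (6) reaches in one step the remainder that the original proof finds by summing a series, and the passage from $c(S)$ to $c$ is unchanged. Formula (9) comes from the entrywise expansion of $\operatorname{Tr}(B_S^2)$, which Gillenwater et al. use to speed up their implementation. The gain bound (8) has no counterpart in their paper.

## 2 Properties of Induced Cardinality

Gillenwater et al. established two structural properties of $f$: monotonicity and fractional subadditivity.

**Theorem 1.** *If $S\subseteq T$, then $f(S)\le f(T)$.*

**Theorem 2.** *If sets $T_t\subseteq[n]$ and weights $\alpha_t\ge0$ satisfy $\sum_{t:i\in T_t}\alpha_t\ge1$ for every $i\in S$, then $f(S)\le\sum_t\alpha_tf(T_t)$.*

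The original proof of the main theorem relies on Theorem 1. Ours uses neither property, so we defer both to the supplement, where they follow from a single formula.

## 3 Optimizing Induced Cardinality

The reason to settle for an approximation is the following result of Gillenwater et al., which we also reprove in the supplement.

**Theorem 3.** *Solving Problem 1 exactly is NP-hard.*

We now prove the main theorem. We first express $f$ and $\hat f$ through two scalar functions. Comparing these functions at the eigenvalues of a submatrix gives part (a), and comparing them at diagonal entries leads to parts (b) and (c).

**Scalar Representation.** Let $X=B/m$ and $b=1-1/m\in(0,1)$. Then $L+I=m(I-X)$ and $0\preceq X\preceq bI$. These inequalities pass to principal submatrices, so the eigenvalues of every $X_S$, and in particular the entries $X_{ii}$, lie in $[0,b]$. On this interval define

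$$\varphi(x)=1-\frac{1}{m(1-x)}=\frac{b-x}{1-x},\qquad p(x)=1-\frac{1+x+x^2}{m}. \tag{4}$$

If $x_1\le\dots\le x_k$ are the eigenvalues of $X_S$, then Equations 1 and 2 read

$$f(S)=\sum_j\varphi(x_j),\qquad \hat f(S)=\sum_jp(x_j). \tag{5}$$

Since $1-x^3=(1-x)(1+x+x^2)$, we have

$$1-p(x)=\big(1-\varphi(x)\big)\big(1-x^3\big). \tag{6}$$

Both $\varphi(x)$ and $x^3$ lie in $[0,1]$. Thus $p(x)$ is the probability of the union of two independent events with these probabilities, and

$$\max\{\varphi(x),\,x^3\}\;\le\; p(x)\;\le\;\varphi(x)+x^3. \tag{7}$$

In particular, $p$ is positive on $[0,b]$, because $\varphi(0)=b>0$ and $x^3>0$ elsewhere.

**Approximation Error.** The ratio bound is now just the union bound in Equation 7.

**Theorem 4.** *Every set $S$ of size $k$ satisfies $1\ge f(S)/\hat f(S)\ge c(S)$.*

*Proof.* Summing Equation 7 over $x_1,\dots,x_k$ gives $f(S)\le\hat f(S)\le f(S)+r_3(S)$. Divide by the positive number $\hat f(S)=\big((m-1)k-r_1(S)-r_2(S)\big)/m$. $\square$

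**Corollary 4.1.** *Every set $S$ of size $k$ satisfies $c(S)\ge c\ge0$.*

*Proof.* Let $y_j=\lambda_{n-k+j}(X)$, so that $x_j\le y_j\le b$ by interlacing. Since $p$ is positive and decreasing,

$$1-c(S)=\frac{\sum_jx_j^3}{\sum_jp(x_j)}\le\frac{\sum_jy_j^3}{\sum_jp(y_j)}=1-c.$$

The last fraction is at most $1$ by Equation 7. $\square$

**Marginal Gains.** Write $w_i=\hat f(\{i\})=p(X_{ii})>0$ for the value of item $i$ on its own. The next theorem says that the other items can remove only a small part of this value.

**Theorem 5.** *For every $S\subseteq[n]$ and $i\notin S$,*

$$\tfrac{19}{27}\,w_i\;\le\;\hat f(S\cup\{i\})-\hat f(S)\;\le\;w_i. \tag{8}$$

*Moreover, $\hat f$ is monotone and submodular.*

*Proof.* Since $\operatorname{Tr}(X_S^2)$ is the sum of the squared entries of $X_S$, Equation 2 gives

$$\hat f(S\cup\{i\})-\hat f(S)=w_i-\frac2m\sum_{j\in S}X_{ij}^2. \tag{9}$$

This proves submodularity and the upper bound.

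For the lower bound, put $x=X_{ii}$. The eigenvalues of $X$ lie in $[0,b]$, so $X^2\preceq bX$. Comparing the $(i,i)$ entries gives $\sum_{j\ne i}X_{ij}^2\le x(b-x)=x(1-x)\varphi(x)$. We also have $1/m=1-b\le1-x$, and $\varphi(x)\le w_i$ by Equation 7. Hence

$$\frac2m\sum_{j\ne i}X_{ij}^2\;\le\;2x(1-x)^2\,w_i\;\le\;\tfrac{8}{27}\,w_i. \tag{10}$$

The last step is the AM–GM inequality for $2x$, $1-x$, $1-x$, whose mean is $2/3$. This proves the lower bound, and with it monotonicity. $\square$

**Corollary 5.1.** *The output $\hat S$ of GREEDY on $\hat f$ satisfies $f(\hat S)\ge\frac{19}{27}\,c\,f(S^*)$.*

*Proof.* Number the items so that $w_1\ge\dots\ge w_n$, and let $W=w_1+\dots+w_k$. At step $t$, one of the first $t$ items is still available, so by Equation 8 GREEDY gains at least $\frac{19}{27}w_t$. The upper bound in Equation 8 gives $\hat f(S^*)\le W$. Combining these facts with Theorem 4 and Corollary 4.1,

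$$f(\hat S)\;\ge\; c\,\hat f(\hat S)\;\ge\;\tfrac{19}{27}\,c\,W\;\ge\;\tfrac{19}{27}\,c\,\hat f(S^*)\;\ge\;\tfrac{19}{27}\,c\,f(S^*).\qquad\square$$

Since $19/27>2/3>1-1/e$, this completes the proof of the main theorem.

**Interpreting the Bound.** The proof also clarifies what the guarantee measures. First, it can be met by an algorithm that ignores diversity. For every $S$, Equation 10 gives

$$\hat f(S)=\sum_{i\in S}\Big(w_i-\frac1m\sum_{j\in S\setminus\{i\}}X_{ij}^2\Big)\ge\tfrac{23}{27}\sum_{i\in S}w_i.$$

Because $w_i$ increases with $L_{ii}$, a set $D$ of $k$ items with the largest diagonal entries has $\hat f(D)\ge\frac{23}{27}W$. The chain in Corollary 5.1 then gives $f(D)\ge\frac{23}{27}\,c\,f(S^*)$.

Second, the constant $c$ can vanish. Equation 6 gives $p(x)-x^3=\varphi(x)(1-x^3)$, which is zero only at $x=b$. So $c=0$ exactly when every $y_j$ equals $b$, that is, when $L$ has at least $k$ zero eigenvalues. This corrects the value $c\approx1/m$ reported for that case in Equation 19 of Gillenwater et al. Their theorem and corollary are unaffected, and the following example shows that no positive lower bound on $f/\hat f$ holds in general.

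**Example 4.1.** *Let $L=\operatorname{diag}(1,0)$, $k=1$, and $S=\{2\}$. Then $m=2$, $f(S)=0$, and $\hat f(S)=1/8$.*

## 4 Conclusion

The approximation theorem for MIC follows from a union bound on each eigenvalue and the row estimate supplied by $X^2\preceq bX$. This argument recovers the original ratio bounds exactly and improves the greedy factor. It also shows that the surrogate is always close to a sum of individual item scores. A natural next step is to look for a tractable surrogate that responds more strongly to similarity, particularly for low-rank kernels, where $c$ vanishes.

# Supplemental Material

## A Monotonicity and Fractional Subadditivity of Induced Cardinality

Choose vectors $v_i\in\mathbb R^n$ with $L_{ij}=v_i^\top v_j$, and let $G_S=I+\sum_{i\in S}v_iv_i^\top$. The matrices $L_S$ and $G_S-I$ have the same nonzero eigenvalues, so

$$f(S)=\operatorname{Tr}(I-G_S^{-1})=\operatorname{Tr}\big(G_S^{-1}(G_S-I)\big)=\sum_{i\in S}v_i^\top G_S^{-1}v_i. \tag{11}$$

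The summands are the ridge leverage scores of El Alaoui and Mahoney [2015]. The observation that they decrease as $S$ grows, used below, appears in Calandriello et al. [2016] and Cohen et al. [2017].

*Proof of Theorems 1 and 2.* If $S\subseteq T$, then $G_S\preceq G_T$. Inversion reverses the order on positive definite matrices, so $G_T^{-1}\preceq G_S^{-1}$. Taking traces proves Theorem 1. For Theorem 2, the summands in Equation 11 are non-negative, and therefore

$$f(S)\le\sum_t\alpha_t\sum_{i\in S\cap T_t}v_i^\top G_S^{-1}v_i\le\sum_t\alpha_tf(S\cap T_t)\le\sum_t\alpha_tf(T_t).$$

The three steps use the covering condition, the inequality $G_S^{-1}\preceq G_{S\cap T_t}^{-1}$, and Theorem 1. $\square$

## B NP-Hardness of Induced Cardinality

Like Gillenwater et al., we use a kernel with unit diagonal and the threshold $k/2$. We reduce from independent set, as Ko et al. [1995] did for determinant maximization, and replace the original Lagrange multiplier argument with a scalar inequality.

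*Proof of Theorem 3.* It is NP-hard to decide whether a graph has an independent set of size $k$, since this is the clique problem in the complement graph [Karp, 1972]. Given a graph on $[n]$ with adjacency matrix $A$, let $L=I+A/n$, which is PSD by diagonal dominance. For $\lambda\ge0$ we have $\lambda/(1+\lambda)\le(1+\lambda)/4$, with equality only at $\lambda=1$. Summing over the eigenvalues of $L_S$, for $|S|=k$, gives

$$f(S)\le\frac{k+\operatorname{Tr}(L_S)}{4}=\frac k2.$$

Equality holds exactly when $L_S=I$, that is, when $S$ is independent. Hence the graph has an independent set of size $k$ if and only if $f(S^*)=k/2$. $\square$
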